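# A SHARP CONTRAST-DEPENDENT ITERATION BOUND FOR BOUNDED-DRIFT ACTIVE-SUPPORT REFINEMENT IN OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we ask how pixel intensities affect the number of refinement rounds of the optimal transport solver `HALO`. We consider square images with $n$ pixels and contrast (largest over smallest pixel mass) at most $\kappa$, and we solve restricted problems exactly. We assume that all couplings of a run stay within a bounded number of pixels of a fixed Lipschitz, strongly monotone map. We prove that each round then reduces the optimality gap by a factor $1-\Omega(1/\kappa)$, independently of $n$, and that an exact optimizer is reached in $\mathcal O(\kappa\log(\kappa n))$ rounds. Conversely, for $n$ a power of $4$ and $96\le\kappa\le n^{1/6}$, we construct images and a particular lift of an exact coarse solution from which every run needs $\Omega(\kappa\log n)$ rounds, although no iterate moves mass by more than $\sqrt5$ pixels. The worst case in this range is therefore $\Theta(\kappa\log n)$. In particular, the scale-independent bound for exact optimality stated for `HALO` is false, even at fixed contrast.

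## 1 INTRODUCTION

Let $\mathbb S=\mathbb D$ be an $r\times r$ square of $\mathbb Z^2$ with $n=r^2\ge4$, and let $u,v$ be positive probability vectors on it. The optimal transport (OT) problem between these images is

$$\min_{X\ge0}\ \langle c,X\rangle\quad\text{s.t.}\quad X\mathbf 1=u,\quad X^\top\mathbf 1=v,\qquad c(s,d)=\|s-d\|^2. \tag{1}$$

It has $n^2$ variables, but some optimizer uses fewer than $2n$ of them. Sparse solvers therefore solve (1) on a small active support, enlarge that support, and repeat. Every round costs a linear program, so the number of rounds matters.

`HALO` (Anonymous, 2026) enlarges the support by a shielding rule and by the largest dual violations. Its Theorem 1 asserts that a number of rounds independent of $n$ gives an exact optimizer, provided the maps read off from the iterates are uniformly Lipschitz and have bounded drift. These hypotheses describe where mass goes. They do not restrict how much mass a pixel holds, and shielding treats a dark pixel exactly like a bright one. This suggests the following question.

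*With the geometric constants fixed, how does the number of rounds depend on the contrast of the images?*

**Related work** Earlier work falls into three groups. The first propagates a coarse support to a finer level (Oberman & Ruan, 2015; Gerber & Maggioni, 2017). Its analysis concerns the quality of the propagated solution.

The second group uses dual violations to select new pairs (Liu et al., 2022; Xia et al., 2026). Xia et al. prove finite termination of their refinement under a lexicographic rule.

The third group uses shielding and is the closest to our work. Schmitzer (2016) introduced the notion, proved that optimality on a shielding neighborhood implies global optimality, and deduced finite termination. Anonymous (2026) added the constant bound described above. We know of no earlier convergence rate for shielding, and no lower bound under bounded drift.

**Main contributions** We answer the question for *regular* runs, whose couplings stay near a fixed Lipschitz, strongly monotone map (Definition 2).

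i). Regular runs converge linearly. They reach gap $\varepsilon$ in $\mathcal O(\kappa\log(1/\varepsilon))$ rounds at every resolution, and terminate exactly in $\mathcal O(\kappa\log(\kappa n))$ rounds.

ii). For $\kappa\ge96$, these bounds are attained up to constant factors when $\varepsilon\le\kappa^{-8}$ and when $n\ge\kappa^6$ is a power of $4$, respectively. The examples use a specific warm start, but work for every choice of restricted primal and dual optimizers and every dual-violation budget.

iii). The examples satisfy the Lipschitz and drift hypotheses of Anonymous (2026, Theorem 1) with absolute constants, and so disprove that theorem.

**Organization** Section 2 states the results and Section 3 discusses their scope. The proofs are in Appendices A and B.

**Notation** $\mathcal R(s)$ is the set of the at most eight neighbors of a pixel $s$. The *contrast* is the largest entry of $(u,v)$ divided by the smallest. We write $\mathrm{gap}_k$ for the cost of the $k$-th iterate minus the optimal value of (1), in squared pixels. The *slack* of potentials $(f,g)$ is $\sigma(s,d)=c(s,d)-f(s)-g(d)$. A pair is *violated* if its slack is negative and *tight* if its slack is zero.

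## 2 ITERATION COMPLEXITY OF THE REFINEMENT LOOP

### 2.1 Outline of the Setting

For a coupling $X$, let $\mathrm{map}(s)$ be any maximizer of $X(s,\cdot)$. For the cost in (1), Schmitzer's shielding condition takes the following form.

**Definition 1 (Shielding set)** *A neighbor $s'\in\mathcal R(s)$ shields $s$ from $d$ if $\langle s'-s,\ d-\mathrm{map}(s')\rangle>0$. The set $\mathrm{Sh}(X)$ consists of all pairs $(s,\mathrm{map}(s'))$ with $s'\in\mathcal R(s)$, and all pairs $(s,d)$ such that no neighbor shields $s$ from $d$.*

**Algorithm 1** Refinement at one level of `HALO`

> **Input:** a coupling $X^0$, potentials $(f^0,g^0)$, a budget $K$. Set $\mathbb N^0=\operatorname{supp}X^0$.
>
> **for** $k=0,1,\dots$ **do**
>
> 1). Let $\mathbb N^{k+1}$ consist of $\mathbb N^k$, $\mathrm{Sh}(X^k)$, and the $K$ pairs most violated by $(f^k,g^k)$ (all violated pairs if there are fewer). A source that is shielded from every target may receive further pairs.
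>
> 2). Let $(X^{k+1},f^{k+1},g^{k+1})$ be any primal-dual optimizer of (1) restricted to $\mathbb N^{k+1}$.

The original starts from $\mathbb N^0=\emptyset$. We include $\operatorname{supp}X^0$ so that the first problem is feasible. In our lower bound both choices give the same $\mathbb N^1$.

**Definition 2 (Regular run)** *A run is $(\alpha,L,R)$-regular, with $\alpha>0$, if some map $T:\mathbb S\to\mathbb R^2$ satisfies:*

1. *(Strong monotonicity) $\langle T(s)-T(s'),s-s'\rangle\ge\alpha\|s-s'\|^2$ for all $s,s'$.*
2. *(Lipschitz regularity) $\|T(s)-T(s')\|\le L\|s-s'\|$ for all $s,s'$.*
3. *(Bounded drift) $\|d-T(s)\|\le R$ for all $k\ge0$ and all $(s,d)\in\operatorname{supp}X^k$.*

**Remark 1** In a regular run, $\mathrm{map}_k$ is $(L+2R)$-Lipschitz and stays within $2R$ of $\mathrm{map}_0$. Regularity thus implies Assumptions 4–5 of Anonymous (2026). It is stronger, since it requires monotonicity and controls the whole support. Their Assumptions 1–3 concern only the point sets. We follow their Remark 2 in regarding these as satisfied by the pixel grid, which means ignoring outward directions at the boundary and balls of sub-pixel radius.

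### 2.2 Upper Bound: Shielding Contracts the Gap

**Theorem 1 (Linear convergence and exact termination)** *There is a constant $C=C(\alpha,L,R)$ such that every $(\alpha,L,R)$-regular run on images of contrast at most $\kappa$ satisfies*

$$\mathrm{gap}_0\le C,\qquad \mathrm{gap}_{k+1}\le\Big(1-\frac1{C\kappa}\Big)\mathrm{gap}_k .$$

*Moreover, $X^k$ is a global optimizer for all $k\ge C\kappa\log(\kappa n)$.*

The proof, in Appendix A.1, makes Schmitzer's short-cut argument quantitative. A violation can survive a round only near a source whose largest entry has just been emptied, and emptying that entry lowers the cost by an amount proportional to its mass. Exact termination follows by the geometric improvement argument of network flow theory (Ahuja et al., 1993).

**Remark 2** The proof uses only $\mathbb N^{k+1}\supseteq\operatorname{supp}X^k\cup\mathrm{Sh}(X^k)$. It therefore also covers rules that discard older pairs or omit the dual-violation step.

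Without regularity, the dual-violation step gives the following bound, which is $\mathcal O(n)$ for the budget $K=\Theta(n)$ used by `HALO`. Its proof, in Appendix A.2, uses an observation of Clarkson (1995).

**Proposition 1** *If $K\ge1$, every run reaches a global optimizer within $n^2/K+2n$ rounds.*

### 2.3 Lower Bound: Dark Walls Open One at a Time

The next coarser level merges $2\times2$ cells of pixels. We say that $(X^0,f^0,g^0)$ *lifts an exact coarse solution* if $f^0,g^0$ are constant on cells and, together with the aggregate of $X^0$, form a primal-dual optimizer of the coarse problem.

**Theorem 2 (Matching lower bound)** *Let $n$ be a power of $4$ and $96\le\kappa\le n^{1/6}$. There are images of contrast at most $\kappa$, an input $(X^0,f^0,g^0)$ that lifts an exact coarse solution, and an integer $m\ge\kappa\log_2 n/5000$ such that, for every $K$, every run of Algorithm 1 from this input satisfies:*

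1. *It is $(1,1,\sqrt5)$-regular, with $T$ the identity.*
2. *$\mathrm{gap}_k\ge 2/(\kappa n)$ for all $k<m$, and $\mathrm{gap}_m=0$.*

The images contain $m$ dark columns, which we call walls. Little mass can pass through a wall, and a pair that jumps over it becomes active only after the wall is saturated. The region behind each wall absorbs exactly what leaks through, so only one wall opens per round.

Bounded drift limits the flow in each row, so walls of equal length would give only $\Theta(\kappa)$ rounds in this construction. To gain the logarithm, we shrink the saturated part of successive walls by a factor $1-\Theta(1/\kappa)$. The details are in Appendix B.

**Corollary 1** *Fix $0<\alpha\le1\le L$ and $R\ge\sqrt5$. Consider $(\alpha,L,R)$-regular runs on images of contrast at most $\kappa$, where $\kappa\ge96$.*

1. *If $n\ge\kappa^6$ is a power of $4$, the worst-case number of rounds needed for exact optimality is $\Theta(\kappa\log n)$.*
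2. *If $0<\varepsilon\le\kappa^{-8}$, the worst-case number of rounds needed for gap at most $\varepsilon$, over all $n$, is $\Theta(\kappa\log(1/\varepsilon))$.*

**Remark 3** By Remark 1, Theorem 2 contradicts Theorem 1 of Anonymous (2026). Under its hypotheses, with absolute constants, the number of rounds can be of order $\log n$ at contrast $96$, and of order $n^{1/6}\log n$ at higher contrast. The proof given there shows that each source receives boundedly many unshielded targets, and infers the same bound for the number of rounds. This step fails because different sources can receive their targets in different rounds.

## 3 DISCUSSION

For regular runs, scale independence holds at fixed contrast and fixed accuracy, and fails in the worst case if either is left unrestricted. This is compatible with the small iteration counts reported for `HALO`, which stops at a fixed tolerance. Its authors also report slower solves on images with many empty pixels and attribute this to a larger Lipschitz constant. Theorem 2 shows that dark pixels can slow refinement even when that constant is fixed.

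The obstruction comes from enlarging supports only in response to the current solution. Suppose instead that $\mathbb N^k$ also contains all pairs with $\|d-\mathrm{map}_0(s)\|\le k$. A regular run is then optimal once $k\ge\max(1,2R)$, because $\mathbb N^k$ contains the support of its final iterate.

Our results have three limitations.

- Regularity is a hypothesis on the run. We do not derive it from properties of the images.
- Theorem 2 uses one particular lift of the coarse solution. This is admissible in the disproved theorem, but a prolongation that spreads each coarse entry over all sixteen child pairs can bridge our one-pixel walls. We prove no lower bound for that prolongation.
- The examples need $r\ge2^{20}$, so they describe asymptotic behavior. The sharp order for $\kappa<96$ or $\kappa>n^{1/6}$ is not determined here.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Theorem 1

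Put $\Gamma=3+(4R+2L)/\alpha$ and $\Lambda=2R+L\Gamma$. Fix $k$ and write $\mathrm{map}=\mathrm{map}_k$. Let $\sigma$ be the slack of $(f^{k+1},g^{k+1})$. It is nonnegative on $\operatorname{supp}X^k\cup\mathrm{Sh}(X^k)$. Define $\rho(s)=\sigma(s,\mathrm{map}(s))\ge0$.

**Progress in one round.** By strong duality, every coupling $X$ satisfies

$$\langle c,X\rangle-\langle c,X^{k+1}\rangle=\langle\sigma,X\rangle. \tag{2}$$

A row of $X^k$ has at most $(2R+1)^2$ nonzero entries. Its largest entry is therefore at least $\mu:=\min_s u_s/(2R+1)^2$, and

$$\mathrm{gap}_k-\mathrm{gap}_{k+1}\ge\mu\sum_s\rho(s). \tag{3}$$

For $s'\in\mathcal R(s)$ and $d'=\mathrm{map}(s')$, expanding the squares gives

$$\sigma(s,d)+\sigma(s',d')-\sigma(s,d')-\sigma(s',d)=2\langle s'-s,d-d'\rangle .$$

Since $(s,d')\in\mathrm{Sh}(X^k)$, it follows that

$$\sigma(s',d)\le\sigma(s,d)+\rho(s')-2\langle s'-s,\ d-\mathrm{map}(s')\rangle. \tag{4}$$

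The inner product is an integer, so it is at least $1$ when $s'$ shields $s$ from $d$.

Suppose $X^{k+1}$ is not optimal. By (2), some function $\sigma(\cdot,d)$ has a negative minimum, attained at $s$, say. Then $(s,d)\notin\mathrm{Sh}(X^k)$, so some $s'$ shields $s$ from $d$. Minimality and (4) give $\rho(s')\ge2$. By (3),

$$\mathrm{gap}_{k+1}>0\quad\Longrightarrow\quad\mathrm{gap}_k-\mathrm{gap}_{k+1}\ge2\mu. \tag{5}$$

Hence some iterate $X^*$ is optimal. As an iterate, it satisfies the drift condition.

**Localization.** For each target $d$, choose $z_d$ with $X^k(z_d,d)>0$ and set

$$\mathbb B_d=\{s\in\mathbb S:\|s-z_d\|\le\Gamma\},\qquad \rho(\mathbb B_d)=\sum_{s\in\mathbb B_d}\rho(s).$$

If any iterate sends mass from $s$ to $d$, then $\|T(s)-T(z_d)\|\le2R$. Thus $\|s-z_d\|\le2R/\alpha$ and $s\in\mathbb B_d$. Also, every $s\in\mathbb B_d$ satisfies $\|d-\mathrm{map}(s)\|\le\Lambda$. In particular, a source lies in at most $(2\Lambda+1)^2$ of the sets $\mathbb B_d$.

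We claim that

$$-\sigma(s,d)\le(1+2\Gamma\Lambda)\,\rho(\mathbb B_d)\qquad\text{for all }s\in\mathbb B_d. \tag{6}$$

A shortest path of axis-parallel unit steps from $s$ to $z_d$ stays in $\mathbb B_d$ and has at most $2\Gamma$ steps. Summing (4) along it gives

$$0\le\sigma(z_d,d)\le\sigma(s,d)+\rho(\mathbb B_d)+4\Gamma\Lambda. \tag{7}$$

It remains to show that $\rho(\mathbb B_d)\ge2$ whenever $\sigma(\cdot,d)$ has a negative minimum over $\mathbb B_d$. Let $s$ attain that minimum. By (4), it suffices to find a neighbor *in $\mathbb B_d$* that shields $s$ from $d$.

Put $w=z_d-s$. Some neighbor shields $s$ from $d$, and it lies in $\mathbb B_d$ if $\|w\|\le\Gamma-2$. Otherwise, put $V=T(z_d)-T(s)$. Strong monotonicity gives a coordinate $i$ with $V_iw_i\ge\alpha\|w\|^2/2$. Then $V_i$ and $w_i$ have the same sign, and

$$|V_i|\ge\alpha\|w\|/2>2R+L.$$

The neighbor $s'=s+\operatorname{sign}(w_i)e_i$ lies in $\mathbb B_d$. The vector $d-\mathrm{map}(s')$ differs from $V$ by at most $2R+L$, so $s'$ shields $s$ from $d$. This proves (6).

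**Contraction.** Combining (2), (6) and (3),

$$\begin{aligned}
\mathrm{gap}_{k+1}=-\langle\sigma,X^*\rangle
&\le(1+2\Gamma\Lambda)\sum_d v_d\,\rho(\mathbb B_d)\\
&\le C_1\kappa\,(\mathrm{gap}_k-\mathrm{gap}_{k+1}),
\end{aligned}$$

where $C_1=(1+2\Gamma\Lambda)(2\Lambda+1)^2(2R+1)^2$. Thus $\mathrm{gap}_{k+1}\le\big(1-\frac1{1+C_1\kappa}\big)\mathrm{gap}_k$.

To bound $\mathrm{gap}_0$, repeat the construction with $X^*$ in place of $X^k$ and with the slack $\sigma^*$ of globally optimal potentials. Now $\rho=0$ and $\sigma^*(z_d,d)=0$. Summing (4) from $z_d$ to $s$ gives $\sigma^*(s,d)\le4\Gamma\Lambda$ for $s\in\mathbb B_d$. Hence $\mathrm{gap}_0=\langle\sigma^*,X^0\rangle\le4\Gamma\Lambda$.

Finally, $\min_s u_s\ge1/(\kappa n)$. After $\mathcal O(\kappa\log(\kappa n))$ rounds the gap is below $2\mu$, and (5) shows that the next iterate is optimal. ∎

### A.2 Proof of Proposition 1

Fix an optimizer $X^*$ with at most $2n-1$ nonzero entries. Let $k\ge1$ and suppose $X^k$ is not optimal. No pair violated by $(f^k,g^k)$ lies in $\mathbb N^k$, and by (2) at least one lies in $\operatorname{supp}X^*$. The next update either adds $K$ new pairs, or adds all violated pairs and hence a new pair of $\operatorname{supp}X^*$. These cases occur at most $n^2/K$ and $2n-1$ times, respectively. ∎

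## B PROOFS OF THE LOWER BOUNDS

We construct an explicit primal-dual optimizer for each round. Complementary slackness then controls every optimizer that the algorithm could return. Couplings near the identity are described by flows on the grid, as in Beckmann (1952). Masses are left unnormalized until the last step.

### B.1 Layout

Put $H=r/2$. Number the columns $x=1,\dots,r$ and the rows $y=1-H,\dots,H$. The *mirror* of row $y$ is row $1-y$. Set

$$\eta=\tfrac1{16},\qquad\theta=\lfloor\kappa/24\rfloor\ge4,\qquad\delta=\eta/\theta,\qquad m=\lfloor\theta\log_2H/16\rfloor .$$

Since $\theta\ge\kappa/48$ and $\log_2H\ge\frac13\log_2n$, we have $m\ge\theta\log_2H/32\ge\kappa\log_2n/5000$.

Let $a_0=H/2$ and $a_1=a_0+4$. For $j=1,\dots,m$ define

$$\ell_j=H+1-a_j,\qquad h_j=a_j+4(m-j),\qquad b_j=2\lceil\ell_j/(2\theta)\rceil,\qquad a_{j+1}=h_j+b_j,$$

and put $\ell_{m+1}=H+1-a_{m+1}$. All $a_j,h_j,b_j$ are even. We claim that

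$$\ell_j\ge\tfrac H4\,2^{-4(j-1)/\theta}\ge\tfrac14H^{3/4}\ge16m\theta\qquad(1\le j\le m+1). \tag{8}$$

The middle inequality follows from the choice of $m$. The last follows from $\theta\le(2H)^{1/3}/24$ and $\log_2H\le7H^{1/12}$. The first holds for $j=1$, and inductively

$$\ell_{j+1}\ge(1-1/\theta)\ell_j-4m\ge(1-2/\theta)\ell_j\ge2^{-4/\theta}\ell_j .$$

Consequently $a_{m+1}\le H$, $b_j\ge16m$, and $\delta\ell_j\le\eta b_j$.

Arrange the columns from left to right. First comes *block* $0$, with $W_0=H/2+1$ columns. Then, for $j=1,\dots,m$, come:

- *wall* $j$, a single column $x_j$;
- *block* $j$, with $W_j=b_j+1$ columns;
- if $j<m$, *spacer* $j$, with $a_{j+1}-a_j-4=h_{j+1}-h_j$ columns.

This uses at most $W_0+2(a_{m+1}-a_1)\le r$ columns. The remaining columns are *idle*. Consecutive walls are more than $16m$ columns apart. Every block has odd width, so we can let $p(x)$ take the values $0,1,0,\dots,1,0$ across each block. Set $p=0$ elsewhere.

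### B.2 Images and Couplings

For $0\le y<H$, *vertical edge $y$* of a column joins row $y$ to row $y+1$. Its mirror edge, from row $-y$ to row $1-y$, will always carry the same upward flow.

Define a flow $J^0$ on the grid edges as follows.

- Each horizontal edge inside a block carries $\eta$ towards its endpoint with $p=1$.
- In each column of block $0$, vertical edge $y$ carries $\eta$ downward if $y$ is odd and $y>a_0$.
- In each column of block $j\ge1$, vertical edge $y$ carries the upward flow
$$\eta\,\mathbf 1[y\text{ even}]+I_j(y)/W_j,\qquad I_j(y)=\delta\min(\ell_j,H-y)\,\mathbf 1[y<h_j].$$

All other edges carry nothing. Give wall pixels base mass $\delta$ and all other pixels base mass $1$. Let $u_s$ be the base mass plus the outflow of $J^0$ at $s$, and let $v_s$ be the base mass plus the inflow. Each edge carries at most $2\eta$, so all masses lie in $[\delta,3/2]$. The contrast is at most $24\theta\le\kappa$.

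For $1\le t\le m$, assign each row $y\ge a_1$ a destination block and an amount $F(y)$:

| Rows | Destination | $F(y)$ |
|---|---|---|
| $a_j\le y<h_j$, with $1\le j<t$ | $j$ | $\delta$ |
| $h_j\le y<a_{j+1}$, with $1\le j<t$ | $j$ | $\delta(H+1-h_j)/b_j$ |
| $y\ge a_t$ | $t$ | $\delta$ |

Since $b_j\le H+1-h_j\le\ell_j$, we have $\delta\le F(y)\le\eta$.

For each such row, circulate $F(y)$ around a rectangle. The circulation goes right along row $y$, down a column of the destination block, left along row $1-y$, and up a column of block $0$. Average it uniformly over the choices of the two columns. Let $J^t$ be $J^0$ plus all these circulations. It has the same divergence as $J^0$.

Let $\Psi_j(y)$ be the sum of $F(y')$ over the rows $y'>y$ with destination $j$. In block $j\ge1$, the upward flow of $J^t$ on vertical edge $y$ is

$$\eta\,\mathbf 1[y\text{ even}]+\big(I_j(y)-\Psi_j(y)\big)/W_j. \tag{9}$$

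The table gives $0\le\Psi_j\le\delta\ell_j\le\eta W_j$, and

$$\Psi_j=0\quad(j>t),\qquad\qquad\Psi_j(y)=I_j(y)\quad(j\le t,\ y<h_j). \tag{10}$$

In block $0$, the circulations add between $0$ and $\eta\ell_1/W_0\le\eta$ of upward flow to each vertical edge. Hence every edge of the grid still carries at most $2\eta$.

For $0\le t\le m$, turn $J^t$ into a coupling $Y^t$ by placing the flow of each edge on the corresponding pair of adjacent pixels, with one exception. Where an amount $F$ crosses a wall, send only $\delta$ through the wall pixel, and put $F-\delta$ on the horizontal pair of length $2$ that jumps over it. All remaining mass stays on the diagonal.

The marginals are $u,v$ because the divergence is unchanged. Diagonal entries off the walls are at least $1-8\eta>0$. On a wall they equal $0$ in crossed rows and $\delta$ elsewhere. We record two facts.

**(Y1)** For $t\ge1$, $Y^t(s,s)>0$ at every pixel to the right of wall $t$.

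**(Y2)** $Y^t$ uses jumps only over walls $j<t$. They go rightward in rows $y>a_j$, and leftward in the mirrors of those rows.

For (Y2), note that $F(y)>\delta$ at wall $j$ requires $y\ge h_i\ge a_i+4$ for some $j\le i<t$.

### B.3 Dual Certificates

For an integer $z\ge0$ and $y\ge1$, put

$$q_z(y)=\min\{y,\ z+(y\bmod2)\}-\tfrac12,\qquad q_z(1-y)=-q_z(y).$$

This function is $1$-Lipschitz in $y$ and in $z$. For even $z$, it falls by $1$ along vertical edge $y$ if $y$ is odd and $y>z$, and rises by $1$ otherwise. Mirror edges have the same upward slope.

Fix $1\le t\le m$. Give each non-wall column a *level* $Z(x)$.

- On block $j$, the level is $a_j$ if $j<t$ and $h_j$ if $j\ge t$.
- A spacer column has level one higher than the column before it.
- Idle columns have the level of block $m$.

Across wall $j$, the level goes from $a_j-4$ to $a_j$ if $j<t$, goes from $a_t-4$ to $h_t$ if $j=t$, and is unchanged if $j>t$. These rises sum to $4m$.

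Off the walls, set $\varphi=\psi=p(x)+q_{Z(x)}(y)$. At a wall pixel, let $P_-\le P_+$ be the values at its two horizontal neighbors, and set

$$\psi=\min(P_-+1,\ P_+),\qquad\varphi=\max(P_+-1,\ P_-).$$

Our dual potentials are $(-\varphi,\psi)$, with slack

$$\sigma^t(s,d)=\|s-d\|^2+\varphi(s)-\psi(d).$$

Put $e=\varphi-\psi$, which vanishes off the walls. On a wall, $P_+-P_-$ is even and at most the rise in level, so $e=\max(P_+-P_--2,0)$. Therefore:

- $e>0$ exactly on walls $j\le t$, in rows $y\ge a_j$ and their mirrors;
- $e\le2$ on walls $j<t$, and on all walls if $t=m$;
- the sum of $e$ over any row is at most $4m$.

A pair $(s,d)$ is a *bridge over wall $j$* if $x_j$ lies strictly between $s_1$ and $d_1$ and $|s_1-d_1|\le4m$. Both ends of a bridge are more than $4m$ columns from every other wall.

**Lemma 1** *Let $1\le t\le m$.*

*(a) Every pair that is not a bridge over wall $t$ has $\sigma^t\ge0$. If such a pair is tight, it spans at most one row step, and it either spans at most one column step or spans two with a wall $j<t$ in the middle.*

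*(b) For $t=m$, all pairs have $\sigma^m\ge0$, and tight pairs have length at most $\sqrt5$.*

*(c) A tight pair starting on a wall $j>t$ ends on that wall. A tight pair starting on wall $t$ in a row $y\ge a_t$ ends in column $x_t+1$. In the mirror rows it ends in column $x_t-1$.*

*(d) Every pair in $\operatorname{supp}Y^t$ is tight.*

*Proof.* The function $\psi$ is $1$-Lipschitz along every column. Also $\psi(s')-\varphi(s)\le1$ whenever $s,s'$ are horizontal neighbors. Put $\xi=|s_1-d_1|$ and $\zeta=|s_2-d_2|$. Moving $d$ vertically into the row of $s$ and telescoping along that row gives

$$\sigma^t(s,d)\ge\zeta^2-\zeta+\begin{cases}e(s),&\xi=0,\\ \xi^2-\xi-\sum e,&\xi\ge1,\end{cases} \tag{11}$$

where the sum runs over the pixels of that row strictly between the two columns.

If $\xi>4m$, the right side is positive. If $\xi\le4m$, the sum vanishes unless the pair is a bridge over a wall $j\le t$. It is then at most $2$ if $j<t$ or $t=m$. This proves (a) and (b).

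For (c), a tight pair starting on a wall has $\xi\le1$ by (a). On a wall $j>t$, both horizontal neighbors $s'$ have $\psi(s')=\varphi(s)$, so pairs into their columns have slack at least $1$. On wall $t$ in a row $y\ge a_t$, the left neighbor has $\psi(s')\le\varphi(s)$, which excludes the left column, and $e(s)>0$ excludes the wall itself. The mirror rows are symmetric.

For (d), we check each kind of pair.

- *Diagonal pairs.* They carry mass only where $e=0$.
- *Horizontal edges in blocks.* The circulations change the flow by at most $\eta$, so it is zero or still points towards $p=1$.
- *Vertical edges in block $0$.* Edges on which $q_{a_0}$ falls start with downward flow $\eta$ and gain at most $\eta$ upward. All other edges carry nonnegative upward flow.
- *Vertical edges in block $j\ge1$.* On even edges, (9) is nonnegative and the potential rises. On odd edges, use (10). If $j>t$, the flow is nonzero only for $y<h_j$, where it points upward and the potential rises. If $j\le t$, it is nonzero only for $y>h_j$. There it points downward, and the potential falls along the edge because the level is at most $h_j$.
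- *Edges entering or inside spacer $j$.* Flow occurs only if $j<t$, in rows $y\ge a_{j+1}$ and their mirrors. There $Z\le a_{j+1}-4$, so the potential rises by $1$ per step in the direction of flow.
- *Wall crossings.* Flow goes from $P_-$ to $P_+$, and $P_+-P_-\ge4$. Both unit steps are tight by the definition of $\varphi,\psi$. Jumps occur only for $j<t$, where $P_+-P_-=4$. ∎

### B.4 The Warm Start

Take $X^0=Y^0$. Its diagonal entries are the base masses, its other entries are at most $2\eta$, and no mass leaves a wall pixel. So $\mathrm{map}_0$ is the identity.

The vertical edges between different $2\times2$ cells are the even edges and their mirrors. On them, $J^0$ is upward or zero. The horizontal flow of $J^0$ does not depend on the row.

Define $\Phi$, constant on cells, as follows. It increases by $4$ from each cell to the one above. Between horizontally adjacent cells it increases by $4$ in the direction of $J^0$, and is unchanged where there is no flow. Put $(f^0,g^0)=(-\Phi,\Phi)$.

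Two cells with index difference $w\in\mathbb Z^2$ have coarse cost $4\|w\|^2\ge4\|w\|_1$. These potentials are therefore feasible for the coarse problem, and they are tight on the aggregate of $X^0$. So the input lifts an exact coarse solution.

No bridge is violated by $(f^0,g^0)$. Indeed, a bridge spanning $\xi\ge2$ column steps and $\zeta$ row steps crosses at most $\lceil\xi/2\rceil$ cell boundaries horizontally. One of these touches the wall and carries no flow. Hence

$$\Phi(d)-\Phi(s)\le4(\lceil\xi/2\rceil-1)+4\lceil\zeta/2\rceil\le(\xi^2-4)+(\zeta^2+3)<\|s-d\|^2 .$$

### B.5 Proof of Theorem 2

We show by induction that, for $1\le t\le m$:

1. $\mathbb N^t$ contains all pairs with $\|s-d\|_\infty\le1$.
2. For each $j<t$, $\mathbb N^t$ contains the rightward jumps over wall $j$ in all rows $y>a_j$, and the leftward jumps in their mirrors.
3. $\mathbb N^t$ contains no bridge over any wall $j\ge t$.

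For $t=1$, the identity map gives $\mathrm{Sh}(X^0)=\{(s,d):\|s-d\|_\infty\le1\}$, and no source is shielded from itself. The three statements then follow from B.4.

Assume them for $t$. By (Y2), $Y^t$ is feasible for the problem restricted to $\mathbb N^t$. By Lemma 1(a,d), $Y^t$ and $(-\varphi,\psi)$ are optimal for it. Complementary slackness gives two facts about the solution actually returned: $\sigma^t$ vanishes on $\operatorname{supp}X^t$, and $(f^t,g^t)$ is tight on $\operatorname{supp}Y^t$. Now suppose $t<m$.

**The dual-violation step opens no later wall.** By (Y1), $f^t=-g^t$ to the right of wall $t$. All unit steps are active, so $g^t$ changes by at most $1$ along each grid edge there. For $s,d$ in this region,

$$f^t(s)+g^t(d)\le\|s-d\|_1\le\|s-d\|^2.$$

Every bridge over a wall $j>t$ lies in this region, so none is violated.

**Shielding opens no later wall.** Let $s$ be within $4m$ columns of a wall $j>t$, say with $s_1<x_j$. By Lemma 1(a), $\mathrm{map}_t$ moves each neighbor $s'$ of $s$ by at most one step in each coordinate. Both terms of $\langle s'-s,\ s-\mathrm{map}_t(s')\rangle$ are then nonpositive. So $s$ is not shielded from itself, and the provision for further pairs does not apply to it.

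By Lemma 1(a,c), every neighbor of $s$ is mapped to a column at most $x_j$. Thus no pair $(s,\mathrm{map}_t(s'))$ crosses the wall. Moreover, the right-hand neighbor of $s$ shields it from every $d$ with $d_1>x_j$. The case $s_1>x_j$ is symmetric. This proves statement 3 for $t+1$.

**Shielding opens wall $t$.** Let $y>a_t$, $s=(x_t-1,y)$ and $d=(x_t+1,y)$. For a neighbor $s'$ of $s$, consider the two terms of $\langle s'-s,\ d-\mathrm{map}_t(s')\rangle$.

The vertical term is nonpositive because $\mathrm{map}_t$ changes rows by at most one. If $s'$ lies on the wall, the horizontal term is zero by Lemma 1(c). It is also zero if $s'$ lies in the column of $s$, and it is negative if $s'$ lies to the left of $s$.

So $s$ is not shielded from $d$, and $(s,d)\in\mathbb N^{t+1}$. The mirror rows are symmetric. Since active supports only grow, the induction is complete.

**Conclusion.** By Lemma 1(b,d), $Y^m$ is globally optimal. Hence so is $X^k$ for every $k\ge m$, and these iterates are supported where $\sigma^m=0$. Together with Lemma 1(a) and the definition of $X^0$, this shows that no iterate moves mass by more than $\sqrt5$.

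For $k<m$, the mass of wall $m$ stays in its column, by Lemma 1(c) or, for $k=0$, by construction. By (11) with $t=m$, any pair from the pixel $(x_m,H)$ into its own column has $\sigma^m\ge2$. Thus $\langle\sigma^m,X^k\rangle\ge2\delta$. The total mass is at most $3n/2$, so after normalization

$$\mathrm{gap}_k\ge\frac{4\delta}{3n}=\frac{2}{24\theta n}\ge\frac2{\kappa n}.\qquad∎$$

### B.6 Proof of Corollary 1

Theorem 1 gives both upper bounds, and Theorem 2 gives the first lower bound. For the second, let $n$ be the largest power of $4$ not exceeding $1/(\kappa\varepsilon)$. Then $n\ge1/(4\kappa\varepsilon)\ge\max(\kappa^6,\varepsilon^{-1/2})$. By Theorem 2, the gap is at least $2/(\kappa n)>\varepsilon$ for the first $\Omega(\kappa\log n)=\Omega(\kappa\log(1/\varepsilon))$ rounds. ∎
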